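# Which Risk Aware POMDPs Can Be Simplified With Performance Guarantees: an Entropic Rigidity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous systems that plan with belief-dependent costs can save computation by clustering future observations. For expected Shannon entropy, clusters of size $K$ change the value by at most $\log K$, however large the state space is. We determine which risk measures and costs admit a guarantee of this kind. For every monotone, translation invariant, law invariant risk measure and every cost, we find the worst-case clustering error up to an absolute constant. For the best cost of a given range, it is the distance of the risk measure from the entropic family. The same distance is, up to an absolute constant, the minimax regret of deterministic dynamic programming and online replanning. Both results rest on a linear, dimension-free stability version of the Kupper–Schachermayer theorem. It follows that under a coherent risk measure other than expectation and worst case, every cost has a clustering error proportional to its range. Among entropies, the $\log K$ bound holds exactly for Rényi entropy of order $\gamma$ under entropic risk with parameter $1/\gamma-1$. Every other entropy has error $\Theta(\log n)$ on $n$ states under every risk measure. For $\gamma>0$ we give a non-myopic planner that clusters with risk-adjusted weights and is within $L\log K$ of optimal at horizon $L$.

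## 1 Intro

An agent that gathers information must account both for its uncertainty about the state and for the chance that its observations will be unhelpful. Partially observable Markov decision processes (POMDPs) with belief-dependent costs [1] model the first concern. Replacing the expectation by a risk measure, such as the Conditional Value at Risk (CVaR), models the second [2,3]. Both extensions make planning more expensive.

The simplification framework replaces parts of the POMDP by cheaper ones and bounds the resulting loss. Barenboim and Indelman [4] proposed evaluating the entropy once per cluster of $K$ observations. They proved that the expected entropy then increases by at most $\log K$, independently of the number of states. Risk aware simplification has been developed from bounds on the return [5] and from surrogate dynamics [6,7].

Nutov and Indelman [8] brought observation clustering to the risk aware setting. They stated a myopic $\log K$ bound for CVaR, and named Bellman optimality and further risk measures as the next goals. We start from their program and ask how far it can go, when the risk measure and the cost may both be chosen freely. The answer excludes CVaR, so their bound does not hold as stated (Section 3.2). A one-parameter family of risk aware objectives does support the program.

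The closest earlier results concern exact identities. Translation invariant quasi-arithmetic means are exponential or arithmetic, a fact going back to Nagumo [9]. Kupper and Schachermayer [10] proved that law invariant, relevant, time consistent risk measures are entropic, and Beiglböck, Pesenti and Sylvestre [11] showed that two periods suffice. Marthe, Garivier and Vernade [12] obtained the same family as the continuous criteria that distributional dynamic programming optimizes exactly.

These theorems do not constrain simplification, which allows an error. On the quantitative side, [13] compares given static and nested coherent risk measures. Chambers and Echenique [14] derive approximate expected utility from approximate axioms, with bounds that grow with the number of prizes. We need closeness to the entropic family itself, with a constant independent of the number of outcomes and of the cost range.

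On the information-theoretic side, Arimoto's conditional Rényi entropy is known to satisfy the $\log K$ bound [15,16]. Rubboli, Haapasalo and Tomamichel [17] recently characterized all additive conditional entropies that obey data processing, and found a much larger class. We prove that the $\log K$ bound singles out Arimoto's family, without assuming that the risk measure is additive over independent costs.

Our contributions are the following. (a) We prove a linear stability theorem for entropic risk, assuming neither convexity nor continuity. (b) We determine, up to absolute constants, the clustering error of every risk measure and cost, and the minimax regret of Bellman-type planning. (c) We classify the pairs of a risk measure and an entropy that admit clustering. (d) We give a risk-weighted clustering scheme with a non-myopic guarantee on the policy it returns.

## 2 Preliminaries and notations

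### 2.1 POMDP

We consider POMDPs with finitely many actions and observations, transition model $T$, observation model $O$ and initial belief $b_0$. Beliefs lie in a convex set $\mathcal B$ of distributions, for example the simplex on $n$ states. Given a belief and an action, the next observation $Z$ equals $z$ with probability $p_z$ and leads to the posterior $b_z$. Observations of probability zero are omitted.

We minimize costs, which are negated rewards. The total cost over horizon $L$ is

$$G=\sum_{k=0}^{L-1}\big[\ell(b_k,a_k)+U(b_{k+1})\big],\tag{1}$$

where $\ell$ is cheap to evaluate and $U:\mathcal B\to\mathbb R$ is expensive. The *range* of $U$ is $\sup U-\inf U$. Logarithms are natural unless a base is shown.

### 2.2 Risk Measures and Entropies

A *lottery* is a real random variable with finitely many values. We write $B_s$ for a Bernoulli variable of mean $s$. A *risk measure* is a real function $\phi$ of the law of a lottery that is monotone and satisfies $\phi(0)=0$ and $\phi(Y+c)=\phi(Y)+c$. These properties give

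$$\min(Y'-Y)\le\phi(Y')-\phi(Y)\le\max(Y'-Y).\tag{2}$$

The class contains Value at Risk and all law invariant coherent risk measures. An example is $CVaR_\alpha(Y)=\max_\xi\mathbb E[\xi Y]$, where $\xi$ ranges over the risk envelope $\{0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}$. The class is closed under the reflection $\phi\mapsto-\phi(-\,\cdot\,)$, so it covers both tail conventions.

The *entropic* risk measures are

$$\phi_\theta(Y)=\tfrac1\theta\log\mathbb E e^{\theta Y},\qquad\phi_0=\mathbb E,\qquad\phi_\infty=\max,\qquad\phi_{-\infty}=\min.\tag{3}$$

For fixed $Y$, this is continuous and nondecreasing in $\theta\in[-\infty,\infty]$. Write $\phi(Y\mid C)$ for $\phi$ applied to the conditional law of $Y$ given a finite-valued variable $C$. Then

$$\phi_\theta(Y)=\phi_\theta\big(\phi_\theta(Y\mid C)\big).\tag{4}$$

By (4), backward induction minimizes $\phi_\theta(G)$ over all history-dependent policies [18].

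Let $\|\phi-\phi'\|_R$ be the supremum of $|\phi(Y)-\phi'(Y)|$ over lotteries with values in an interval of length $R$, or over all lotteries if $R=\infty$. The *distance from the entropic family* is

$$d_R(\phi)\triangleq\min_{\theta\in[-\infty,\infty]}\|\phi-\phi_\theta\|_R.\tag{5}$$

The minimum is attained by lower semicontinuity and compactness.

The Rényi entropy of order $\gamma\in[0,\infty]$ is

$$\mathcal H_\gamma(b)=\phi_{1-\gamma}\big(-\log b(X)\big),\qquad X\sim b.\tag{6}$$

Thus $\mathcal H_1$ is Shannon entropy, $\mathcal H_0(b)=\log|\operatorname{supp}b|$ and $\mathcal H_\infty(b)=-\log\max b$.

We call a function $U$ on finitely supported distributions an *entropy* if it is invariant under relabeling of states, satisfies $U(b\otimes b')=U(b)+U(b')$, and lies between $\mathcal H_\infty$ and $\mathcal H_0$. All mixtures of Rényi entropies qualify. These mixtures are exactly the normalized, additive, Schur concave functions ([19]; see [17, Prop. II.4]).

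### 2.3 Clustering Observations

Partition the observations into clusters of size at most $K$, and let $C$ be the cluster of $Z$. As in [4,8], the simplified POMDP $\bar M$ replaces $O(z\mid x)$ by its average over the cluster of $z$. Every observation in cluster $c$ then has the posterior

$$\bar b_c=\sum_{z\in c}p_zb_z\Big/\sum_{z\in c}p_z.\tag{7}$$

The original and simplified myopic values are $V=\phi(U(b_Z))$ and $\bar V=\phi(U(\bar b_C))$. The *clustering error* is

$$\mathcal E_K(\phi,U)\triangleq\sup|\bar V-V|,\tag{8}$$

where the supremum is over all finite families $(p_z,b_z)$ with $b_z\in\mathcal B$ and all such partitions. Every family arises from a POMDP: take the prior $b=\sum_zp_zb_z$, the identity transition, and $O(z\mid x)=p_zb_z(x)/b(x)$.

The range of $U$ is a trivial upper bound on $\mathcal E_K$. Lower bounds on $\mathcal E_K$ apply to every use of the simplified model. Indeed, $M$ and $\bar M$ have the same simplification, and their values are $V$ and $\bar V$. Any estimate computed from the simplified model alone therefore has worst-case error at least $\mathcal E_K/2$, even if it changes the risk level, the risk measure or the cost.

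## 3 Approach

### 3.1 Stability of Entropic Risk

Clustering and dynamic programming both replace a conditional lottery by a single number. The next lemma shows that this can be accurate only near the entropic family, however the number is chosen.

**Lemma 1.** *Let $\phi$ be a risk measure, $0<R<\infty$, and $g(s)\triangleq\phi(RB_s)$. Suppose that some function $u:[0,1]\to\mathbb R$ satisfies*

$$|\phi(u(S))-g(\mathbb ES)|\le\varepsilon\quad\text{for every lottery }S\text{ with values in }[0,1].\tag{9}$$

*Then $d_R(\phi)\le34\varepsilon$.*

As in the classical theory of means [9], $g$ plays the role of an inverse utility. We show that its increments under affine maps obey an approximate maximum principle. A change of coordinate turns a commuting family of these maps into translations, and a doubling argument in the manner of Hyers [20] finishes the proof.

*Proof.* The function $g$ is nondecreasing, with $g(0)=0$ and $g(1)=R$. Constant $S$ gives $|u-g|\le\varepsilon$, so by (2)

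$$|\phi(g(S))-g(\mathbb ES)|\le2\varepsilon.\tag{10}$$

*Step 1: maximum principle.* Let $A$ be an affine map of $[s_0,s_1]\subseteq[0,1]$ into $[0,1]$, and put $D(s)=g(As)-g(s)$. For $s\in[s_0,s_1]$, let $S$ take the values $s_0,s_1$ and have mean $s$. Apply (10) to $S$ and to $AS$, and then apply (2). This gives

$$\min\{D(s_0),D(s_1)\}-4\varepsilon\le D(s)\le\max\{D(s_0),D(s_1)\}+4\varepsilon.\tag{11}$$

*Step 2: the crossing point.* Let $s^*=\inf\{s:g(s)\ge R/2\}$.

Suppose $s^*=0$, so that $J\triangleq g(0+)\ge R/2$. Apply (11) to the increasing affine map of $[0,\eta]$ onto $[\eta,1]$, at $s=\eta^2$. The image of $\eta^2$ lies in $[\eta,2\eta]$. As $\eta\downarrow0$ we have $D(\eta^2)\to0$, $D(0)\to J$ and $D(\eta)\to R-J\le J$. Hence $R-J\le4\varepsilon$.

Let $Y$ take values in $[0,R]$, with its maximum $y$ having probability $p>0$. Then $Y\ge y-R+R\,\mathbf 1\{Y=y\}$, so

$$y\ge\phi(Y)\ge y-R+g(p)\ge y-4\varepsilon.$$

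Thus $\|\phi-\phi_\infty\|_R\le4\varepsilon$.

If $s^*=1$, apply this argument to the reflected risk measure, with the functions $R-g(1-s)$ and $R-u(1-s)$. It gives $\|\phi-\phi_{-\infty}\|_R\le4\varepsilon$.

From now on let $0<s^*<1$. Apply (11) to $As=s+2\eta$ on $[s^*-3\eta,s^*+\eta]$, at $s=s^*-\eta$. Both endpoint values of $D$ tend to zero as $\eta\downarrow0$, so $g(s^*+)-g(s^*-)\le4\varepsilon$. Both $g(s^*)$ and $R/2$ lie between these one-sided limits. Therefore $|g(s^*)-R/2|\le4\varepsilon$.

*Step 3: change of coordinate.* Put $h=R/2$ and $\theta=h^{-1}\log\frac{1-s^*}{s^*}$. For $y\in[0,R]$ define

$$\sigma(y)=\frac{e^{\theta y}-1}{e^{\theta R}-1},\qquad f(y)=g(\sigma(y))-y,$$

with $\sigma(y)=y/R$ if $\theta=0$. Since $\sigma(h)=s^*$, we have $f(0)=f(R)=0$ and $|f(h)|\le4\varepsilon$.

The function $\sigma$ is increasing, and $\sigma(y+\tau)=e^{\theta\tau}\sigma(y)+\sigma(\tau)$ is affine in $\sigma(y)$. So (11) gives the following property.

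(P) For $\tau\ge0$ and $0\le y_0\le y\le y_1\le R-\tau$, the increment $f(y+\tau)-f(y)$ is within $4\varepsilon$ of the interval spanned by $f(y_0+\tau)-f(y_0)$ and $f(y_1+\tau)-f(y_1)$.

Use (P) with $y_0=0$ and $y_1=h$. The choice $\tau=h$ gives $|f(y+h)-f(y)|\le8\varepsilon$ for all $y\in[0,h]$. Hence, for $\tau\in[0,h]$, the endpoint increments $f(\tau)$ and $f(h+\tau)-f(h)$ differ by at most $12\varepsilon$. Using (P) again at $y=\tau$ gives

$$|f(2\tau)-2f(\tau)|\le16\varepsilon.$$

Let $F=\sup|f|\le R$. We have shown that $2|f|\le F+16\varepsilon$ on $[0,h]$. The function $y\mapsto f(R-y)$ also satisfies (P) and the same conditions at $0$, $h$ and $R$. So the inequality holds on $[h,R]$ as well, and $F\le16\varepsilon$.

*Step 4: general lotteries.* Let $Y$ take values in $[0,R]$ and put $S=\sigma(Y)$. Then $\mathbb ES=\sigma(\phi_\theta(Y))$. By Step 3, $|Y-g(S)|\le16\varepsilon$ and $|g(\mathbb ES)-\phi_\theta(Y)|\le16\varepsilon$. Together with (2) and (10), this gives $|\phi(Y)-\phi_\theta(Y)|\le34\varepsilon$. □

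A first consequence is a quantitative form of the rigidity theorems of [10,11]:

$$\tfrac1{34}\,d_R(\phi)\le\sup_{0\le Y\le R,\ C}\big|\phi(Y)-\phi(\phi(Y\mid C))\big|\le3\,d_R(\phi).\tag{12}$$

For the lower bound, take $C=S$, let $Y$ have conditional law $RB_S$, and use Lemma 1 with $u=g$. For the upper bound, replace each of the three occurrences of $\phi$ by the nearest $\phi_\theta$ and use (4).

### 3.2 Clustering Under a General Risk Measure

We measure the compatibility of a cost with $\phi_\theta$ by its *mixing defect*

$$\delta_\theta(U)\triangleq\sup_{b^0,b^1\in\mathcal B,\ s\in[0,1]}\Big|U\big((1-s)b^0+sb^1\big)-\phi_\theta\big(U(b^{B_s})\big)\Big|.\tag{13}$$

For $\theta=0$ this measures the failure of $U$ to be affine. Our main theorem splits the clustering error into a term for the risk measure and a term for the cost. In particular, no design of the cost can compensate for a non-entropic risk measure.

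**Theorem 1.** *Let $\phi$ be any risk measure and $U:\mathcal B\to\mathbb R$ any cost, with range $R\in(0,\infty]$. Put*

$$\Delta(\phi,U)\triangleq\inf_{\theta\in[-\infty,\infty]}\big[\,2\|\phi-\phi_\theta\|_R+\delta_\theta(U)\,\big].$$

*Then*

$$\tfrac1{103}\,\Delta(\phi,U)\le\mathcal E_2(\phi,U)\le\Delta(\phi,U),\qquad\mathcal E_K(\phi,U)\le\lceil\log_2K\rceil\,\mathcal E_2(\phi,U).\tag{14}$$

*More precisely, a single $\theta$ satisfies both $\|\phi-\phi_\theta\|_R\le34\,\mathcal E_2$ and $\delta_\theta(U)\le35\,\mathcal E_2$.*

*Thus every cost of range $R$ has $\mathcal E_2\ge d_R(\phi)/34$. Conversely, on a suitable state space, some cost of range $R$ has $\mathcal E_K\le2d_R(\phi)$ for all $K$.*

The proof is in Appendix A.1.

Coherent risk measures are positively homogeneous, and for them the distance takes a simple form. Define

$$\kappa(\phi)\triangleq\min\{\|\phi-\mathbb E\|_1,\ \|\phi-\max\|_1,\ \|\phi-\min\|_1\}.$$

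For coherent $\phi$, the first entry is the largest total variation distance between a distribution $\mathbb P$ and a reweighting $\xi\mathbb P$ allowed by the risk envelope.

**Corollary 1.** *If $\phi$ is positively homogeneous and $R<\infty$, then $\kappa(\phi)R/11\le d_R(\phi)\le\kappa(\phi)R$. Hence every cost of range $R$ has $\mathcal E_2\ge\kappa(\phi)R/374$. Expectation and worst case are the only law invariant coherent risk measures for which some unbounded cost has finite clustering error.*

The proof is in Appendix A.2. For CVaR we have $\kappa=1-\alpha$, and the same appendix gives a better constant:

$$\mathcal E_2(CVaR_\alpha,U)\ge(1-\alpha)R/2\quad\text{for every cost }U\text{ of range }R.\tag{15}$$

This is incompatible with Theorem 2 of [8], which asserts $\bar V-V\le\log K$ for the lower-tail CVaR of entropy. For a direct check, cluster two equally likely observations whose posteriors are a point mass and the uniform distribution on $N$ other states. At level $\alpha=1/2$ we get $V=0$ and $\bar V=\log2+\frac12\log N$. The particle estimator used in [8] equals Shannon entropy when the transition is the identity and the particles enumerate the states, so the example applies to it. Their Theorem 1, on pointwise reward bounds, is unaffected.

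Since convexity was not assumed, Theorem 1 also covers multiplicative guarantees. Let $\phi$ be positively homogeneous, let $U>0$, and suppose that $\bar V/V\in[1/\Lambda,\Lambda]$ whenever $K=2$. Apply the theorem to the risk measure $Y\mapsto\log\phi(e^Y)$ and the cost $\log U$. It shows that $\phi$ is within a factor $\Lambda^{34}$ of a power mean, on all positive lotteries with $\max Y/\min Y\le\sup U/\inf U$.

### 3.3 Bellman Optimality

We turn from values to decisions. Call a planner *local* if it is deterministic and its action at a node of the belief tree depends only on the time, the cost accumulated so far, and the subtree rooted at that node. This includes backward induction with any nested risk measure, greedy distributional dynamic programming [12], and deterministic online replanning with any criterion.

The *regret* of a planner on a problem is $\phi(G)$ under its policy, minus the infimum of $\phi(G)$ over history-dependent policies. Let $\mathrm{Reg}_R(\phi)$ be the infimum, over local planners, of the worst regret on finite problems whose total cost always lies in $[0,R]$.

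**Theorem 2.** *For every risk measure $\phi$ and $0<R<\infty$,*

$$\tfrac1{34}\,d_R(\phi)\le\mathrm{Reg}_R(\phi)\le2\,d_R(\phi).$$

*The entropic Bellman recursion meets the upper bound at every horizon. The lower bound already holds for fully observed problems with two steps and two actions.*

The proof is in Appendix A.3.

Whatever the static objective, entropic dynamic programming is therefore minimax optimal among local planners up to a factor 68. The CVaR solver of Bäuerle and Ott [21] escapes the lower bound because it is not local: it passes down a threshold chosen by examining the whole tree.

### 3.4 Information-Theoretic Costs

We now identify the entropies that can be clustered. The sufficient condition is known [15,16], and we include its short proof.

**Lemma 2.** *Let $\gamma\in[0,\infty]$ and $\theta=1/\gamma-1$. For $\phi=\phi_\theta$, $U=\mathcal H_\gamma$ and clusters of size at most $K$,*

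$$0\le\bar V-V\le\log K.\tag{16}$$

*Proof.* By (2) and (4) it suffices to treat one cluster. For $\gamma=1$ the difference is the mutual information between the state and $Z$. For $\gamma=0$, the size of a union of $K$ supports lies between the largest size and $K$ times it.

Otherwise $e^{\theta\mathcal H_\gamma(b)}=\|b\|_\gamma$. Put $x_z=p_zb_z$. For $\gamma<1$, the reverse Minkowski inequality, subadditivity of $r\mapsto r^\gamma$ and the power mean inequality give

$$\sum_z\|x_z\|_\gamma\le\Big\|\sum_zx_z\Big\|_\gamma\le\Big(\sum_z\|x_z\|_\gamma^\gamma\Big)^{1/\gamma}\le K^\theta\sum_z\|x_z\|_\gamma.$$

For $1<\gamma\le\infty$ all three inequalities are reversed and $\theta<0$. Take logarithms and divide by $\theta$. □

The same proof applies to densities with finite differential entropies.

The next theorem is a strong converse. Write $\mathcal E_2^{(n)}$ for the clustering error on the simplex over $n$ states. Every entropy has range $\log n$ there.

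**Theorem 3.** *Let $U$ be an entropy.*

*(a) If $U$ is not a Rényi entropy, there is $c>0$ such that $\mathcal E^{(n)}_2(\phi,U)\ge c\log n$ for all sufficiently large $n$, uniformly over all risk measures $\phi$.*

*(b) If $U=\mathcal H_\gamma$, then $\sup_n\mathcal E_2^{(n)}(\phi,U)<\infty$ if and only if $\|\phi-\phi_{1/\gamma-1}\|_\infty<\infty$.*

*(c) The bound (16) holds for all $K$ and all finite models if and only if $U=\mathcal H_\gamma$ and $\phi=\phi_{1/\gamma-1}$ for some $\gamma\in[0,\infty]$.*

The proof is in Appendix A.4.

The attitude to risk thus dictates the measure of uncertainty. By scaling, an agent with risk parameter $\theta\ge0$ that gives weight $\omega>0$ to an entropy must use the order $\gamma=1/(1+\theta\omega)$. Shannon entropy corresponds to $\theta=0$ alone.

### 3.5 Non-myopic Planning With Risk-Weighted Clusters

**Failure of plain clusters.** For $\theta\ne0$, Lemma 2 does not extend directly to two steps. Take states $0,\dots,N$, a single action, and the observation $\mathbf 1\{x\ne0\}$, with both values in one cluster. Let $b^0$ be the point mass at $0$, let $b^1$ be uniform on the other states, and start from $(b^0+b^1)/2$.

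Compare the identity transition with a transition that exchanges $b^0$ and $b^1$. The two simplified POMDPs have the same value, since their beliefs always equal the prior. The true two-step entropy costs are $2B_{1/2}\log N$ and $\log N$. Their entropic risks differ by at least $\log N-(\log2)/|\theta|$, so the simplification error is unbounded.

The difficulty is that, within a cluster, the immediate cost is correlated with the cost-to-go. We account for this by reweighting the observations before averaging them.

**Risk-weighted clusters.** Fix a finite $\theta$ and set $\bar V_L=0$. Given $\bar V_{k+1}$, a belief $b$ and an action $a$, define

$$W_z=\bar V_{k+1}(b_z),\qquad\xi(z)\propto e^{\theta W_z},\qquad\bar b^{\,\xi}_c=\frac{\sum_{z\in c}\xi(z)p_zb_z}{\sum_{z\in c}\xi(z)p_z}.\tag{17}$$

For $\theta>0$, $\xi$ is the worst-case risk ratio in the dual representation of $\phi_\theta(W_Z)$. The belief $\bar b_c^{\,\xi}$ is the posterior for the likelihood $\sum_{z\in c}\xi(z)O(z\mid x)$. Now set

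$$\bar V_k(b)=\min_a\Big\{\ell(b,a)+\phi_\theta\Big(U(\bar b_C^{\,\xi})+\phi_\theta(W_Z\mid C)\Big)\Big\},\tag{18}$$

and let the policy $\bar\pi$ select a minimizing action. As in [4], beliefs are propagated exactly and $U$ is evaluated once per cluster. For $\theta=0$ this is the scheme of [4].

**Theorem 4.** *Suppose that the myopic values for $(\phi_\theta,U)$ satisfy $-\eta^-\le\bar V-V\le\eta^+$ for every single cluster of at most $K$ observations. Let $V^*$ be the minimum of $\phi_\theta(G)$ over history-dependent policies, and let $V^{\bar\pi}$ be its value under $\bar\pi$. Then*

$$\bar V_0(b_0)-L\eta^+\le V^*\le V^{\bar\pi}\le\bar V_0(b_0)+L\eta^-.\tag{19}$$

*In particular, let $U=\omega\mathcal H_\gamma$ with $\omega>0$, $\gamma\in(0,\infty]$ and $\theta\omega=1/\gamma-1$. Then*

$$V^*\le V^{\bar\pi}\le\bar V_0(b_0)\le V^*+L\omega\log K.\tag{20}$$

The proof is in Appendix A.5.

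The last inequality in (20) is attained when the state is redrawn uniformly from $K$ values at each step and is observed exactly.

Theorems 1 and 4 together turn a myopic guarantee into a guarantee on policies. Suppose $U$ is unbounded, $\mathcal E_2(\phi,U)=\varepsilon<\infty$, and the parameter given by Theorem 1 is finite. Then we may take $\eta^\pm=35\varepsilon\lceil\log_2K\rceil$. The policy $\bar\pi$ has regret at most $(68+70L\lceil\log_2K\rceil)\varepsilon$ for the original objective $\phi(G)$.

A one-sided certificate also remains available for CVaR. Let $\theta>0$ in (20), and let $G^{\mathrm{Sh}}$ be the total cost with $\mathcal H_1$ in place of $\mathcal H_\gamma$. We have $\mathcal H_1\le\mathcal H_\gamma$, and $CVaR_\alpha\le\phi_\theta+\theta^{-1}\log(1/\alpha)$ by [22]. Hence, under $\bar\pi$,

$$CVaR_\alpha(G^{\mathrm{Sh}})\le\bar V_0(b_0)+\theta^{-1}\log(1/\alpha).$$

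## 4 Conclusion

The distance of a risk measure from the entropic family determines, up to absolute constants, both the best clustering error and the best regret of local planning. Among entropies, the $\log K$ guarantee holds precisely for a Rényi entropy under its matching entropic risk. For positive orders, risk-weighted clusters extend the guarantee to non-myopic optimal planning.

Our lower bounds are worst-case statements. They leave room for methods that choose clusters by inspecting the individual posteriors, and for planners that are randomized or not local. Theorem 4 reduces the number of cost evaluations but not the size of the belief tree. We have not optimized the constant in Lemma 1.

## A Appendix

### A.1 Proof of Theorem 1

**Lower bound.** Assume $\varepsilon=\mathcal E_2(\phi,U)<\infty$. Choose $b^0,b^1\in\mathcal B$ with $R'=U(b^1)-U(b^0)>0$, and put

$$u(s)=U\big((1-s)b^0+sb^1\big)-U(b^0).$$

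Let $S$ take the values $s_i\in[0,1]$ with probabilities $q_i$. For each $i$, form a cluster of two observations with posteriors $b^0,b^1$ and probabilities $q_i(1-s_i),q_is_i$. In this model

$$V=U(b^0)+\phi(R'B_{\mathbb ES}),\qquad\bar V=U(b^0)+\phi(u(S)).$$

So (9) holds with range $R'$. Lemma 1 gives $\theta(R')$ with $\|\phi-\phi_{\theta(R')}\|_{R'}\le34\varepsilon$.

Let $R'\to R$ along a sequence for which $\theta(R')$ converges to some $\theta\in[-\infty,\infty]$. By continuity in the parameter, $|\phi(Y)-\phi_\theta(Y)|\le34\varepsilon$ whenever $\max Y-\min Y<R$. If $\max Y-\min Y=R$, apply this to $\lambda Y$ and let $\lambda\uparrow1$, using (2). Thus $\|\phi-\phi_\theta\|_R\le34\varepsilon$.

Models with a single cluster show that (13), with $\phi$ in place of $\phi_\theta$, is at most $\varepsilon$. Hence $\delta_\theta(U)\le35\varepsilon$, and $\Delta\le(68+35)\varepsilon$.

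**Upper bound.** Fix $\theta$ and a partition into clusters of size at most two. For each cluster,

$$|U(\bar b_c)-\phi_\theta(U(b_Z)\mid C=c)|\le\delta_\theta(U).$$

By (2) and (4), $\mathcal E_2(\phi_\theta,U)\le\delta_\theta(U)$. Replacing $\phi_\theta$ by $\phi$ changes each of $V$ and $\bar V$ by at most $\|\phi-\phi_\theta\|_R$. So $\mathcal E_2\le\Delta$.

Clusters of size at most $K$ can be formed in $\lceil\log_2K\rceil$ rounds of pairwise merging. Each round changes the value by at most $\mathcal E_2$, which proves the bound on $\mathcal E_K$.

**A matching cost.** Let $\theta$ attain $d_R(\phi)$. Take the state space $\{0,R\}$ if $R<\infty$, and finitely supported beliefs on $\mathbb N$ if $R=\infty$. Define $U(b)=\phi_\theta(X)$ for $X\sim b$. This cost has range $R$, and (4) gives $\mathcal E_K(\phi_\theta,U)=0$. Therefore $\mathcal E_K(\phi,U)\le2d_R(\phi)$. □

### A.2 Proof of Corollary 1 and of (15)

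Since $\phi_\theta(RY)=R\phi_{\theta R}(Y)$, homogeneity gives $d_R(\phi)=Rd$, where $d=d_1(\phi)$. Clearly $d\le\kappa$. Let $\theta$ attain $d$. If $\theta\in\{0,\pm\infty\}$, then $\kappa=d$.

Otherwise, the identities $\phi(Y)=2\phi(Y/2)$ and $\phi_{\theta/2}(Y)=2\phi_\theta(Y/2)$ give $\|\phi-\phi_{\theta/2}\|_1\le2d$. Hence $\|\phi_\theta-\phi_{\theta/2}\|_1\le3d$. For $p=1/(1+e^{\theta/2})$, direct calculation gives

$$\phi_\theta(B_p)=\tfrac12,\qquad\phi_{\theta/2}(B_p)=\tfrac12-\tfrac2\theta\log\cosh\tfrac\theta4.$$

Put $x=|\theta|/4$. The function $(\log\cosh x)/x^2$ decreases, the function $(\log\cosh x)/x$ increases, and $\log\cosh2>1.2$. Therefore

$$3d\ge\frac{\log\cosh x}{2x}\ge0.3\min\{x/2,1\}.$$

Hoeffding's lemma gives $\|\phi_\theta-\mathbb E\|_1\le\min\{|\theta|/8,1\}\le10d$. So $\kappa\le11d$.

The lower bound on $\mathcal E_2$ now follows from Theorem 1. If an unbounded cost has finite error, then $d_\infty(\phi)<\infty$, which forces $\kappa=0$. By homogeneity, $\phi$ is then $\mathbb E$, $\max$ or $\min$, and the last is not coherent. For $\mathbb E$ and $\max$, Theorem 1 supplies an unbounded cost with zero error.

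For (15), use the function $u$ of Appendix A.1, which has $u(0)=0$. Here $g(s)=R'\min\{1,s/\alpha\}$. Taking $S\equiv\alpha$ in (9) gives $u(\alpha)\ge R'-\varepsilon$. Taking $S=\alpha B_\alpha$ gives

$$u(\alpha)\le CVaR_\alpha(u(S))\le\alpha R'+\varepsilon.$$

Hence $2\varepsilon\ge(1-\alpha)R'$, and we let $R'\to R$. □

### A.3 Proof of Theorem 2

**Upper bound.** Let $\theta$ attain $d_R(\phi)$. Backward induction for $\phi_\theta$, with a fixed tie-breaking rule, is local and minimizes $\phi_\theta(G)$. Every policy satisfies $|\phi(G)-\phi_\theta(G)|\le d_R(\phi)$. The regret is therefore at most $2d_R(\phi)$.

**Lower bound.** Fix a local planner with worst-case regret $\varepsilon$, and an integer $m\ge1$. Put $x_j=jR/m$ for $0\le j\le m$, together with $x_{-1}=0$ and $x_{m+1}=R$. For each $s\in[0,1]$, define fully observed one-step problems $P(s,j)$ as follows.

- For $0\le j\le m$, the choice is between the sure cost $x_j$ and the gamble $RB_s$.
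- In $P(s,-1)$, both actions give the sure cost $0$.
- In $P(s,m+1)$, both actions give the gamble.

Every $P(s,j)$ has an action that costs no more than the gamble, and an action that costs no more than $x_j$.

When $P(s,j)$ is reached at time one with zero accumulated cost, locality makes the planner's choice a function of $(s,j)$. It takes the sure cost at $j=-1$ and the gamble at $j=m+1$. So there is an index $j(s)$ such that it takes the sure cost in $P(s,j(s))$ and the gamble in $P(s,j(s)+1)$. Define $u(s)=x_{j(s)}$.

Let $S$ be a lottery in $[0,1]$, and let $g$ be as in Lemma 1. We construct two problems whose first step has no cost and no effective choice, and draws and reveals $S$.

The first problem continues with $P(S,j(S))$. The planner obtains $\phi(u(S))$, while some policy obtains at most $g(\mathbb ES)$. Thus

$$\phi(u(S))\le g(\mathbb ES)+\varepsilon.$$

The second problem continues with $P(S,j(S)+1)$. The planner obtains $g(\mathbb ES)$, while some policy obtains at most $\phi(u(S))+R/m$. Thus

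$$g(\mathbb ES)\le\phi(u(S))+\varepsilon+R/m.$$

Lemma 1 gives $d_R(\phi)\le34(\varepsilon+R/m)$. Let $m\to\infty$. □

### A.4 Proof of Theorem 3

**Part (a).** Suppose the conclusion fails. Then, along a sequence $n\to\infty$, there are risk measures with $\mathcal E_2^{(n)}=o(\log n)$. Theorem 1 gives parameters $\theta_n$ whose mixing defects on $n$ states satisfy $\delta_n=o(\log n)$. We show that $U$ is a Rényi entropy.

We may assume $\theta_n\ge-1$. To see this, suppose $\theta=\theta_n<-1$, and read $1/|\theta|$ as $0$ if $\theta=-\infty$. The uniform belief has entropy $\log n$. It is a mixture of a point mass, with weight $1/n$ and entropy zero, and one other belief. So (13) gives

$$\log n\le\frac{\log n}{|\theta|}+\delta_n.$$

For $Y\ge0$ we have $\phi_{-1}(Y)/|\theta|\le\phi_\theta(Y)\le\phi_{-1}(Y)$. Therefore

$$\|\phi_\theta-\phi_{-1}\|_{\log n}\le(1-1/|\theta|)\log n\le\delta_n.$$

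Replacing $\theta_n$ by $-1$ thus at most doubles the defect.

Put $\gamma_n=1/(1+\theta_n)\in[0,\infty]$, and pass to a subsequence on which $\gamma_n\to\gamma$. We use tensor powers, as in the characterization of $\ell_p$ norms in [23]. Fix a belief $b$ with $r\ge2$ atoms and smallest atom $\beta$, and fix $\eta>0$. Let $m=\lfloor\log n/\log r\rfloor$, so that $b^{\otimes m}$ has at most $n$ atoms.

Group these atoms according to the integer part of $-\log b^{\otimes m}(x)/(\eta m)$. There are at most $J=1+\lfloor\log(1/\beta)/\eta\rfloor$ groups, and $J$ does not depend on $n$. Let $I$ be the group of a sample from $b^{\otimes m}$, and let $b^{(i)}$ be the conditional distribution on group $i$.

Within a group, the atoms differ by a factor of at most $e^{\eta m}$. Hence

$$|U(b^{(i)})-\mathcal H_{\gamma_n}(b^{(i)})|\le\mathcal H_0(b^{(i)})-\mathcal H_\infty(b^{(i)})\le\eta m.$$

Now treat the groups as a single cluster of observations. Additivity, (14) applied to $\phi_{\theta_n}$, and Lemma 2 give

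$$\big|mU(b)-\phi_{\theta_n}(U(b^{(I)}))\big|\le\lceil\log_2J\rceil\delta_n,\qquad\big|m\mathcal H_{\gamma_n}(b)-\phi_{\theta_n}(\mathcal H_{\gamma_n}(b^{(I)}))\big|\le\log J.$$

Combining these with (2),

$$|U(b)-\mathcal H_{\gamma_n}(b)|\le\eta+\frac{\lceil\log_2J\rceil\delta_n+\log J}{m}.$$

Let $n\to\infty$ and then $\eta\downarrow0$. By continuity in the order, $U(b)=\mathcal H_\gamma(b)$. Both sides vanish on point masses, so $U=\mathcal H_\gamma$.

**Part (b).** Put $\theta=1/\gamma-1$. Lemma 2 gives $\delta_\theta(\mathcal H_\gamma)\le\log2$, so sufficiency follows from (14).

For necessity, apply Theorem 1 to the finitely supported beliefs on $\mathbb N$, where $R=\infty$. It gives $\theta'$ with $\|\phi-\phi_{\theta'}\|_\infty<\infty$ and $\delta_{\theta'}(\mathcal H_\gamma)<\infty$. Mixing a point mass with a uniform belief on $N$ states shows that $\phi_\theta(DB_p)-\phi_{\theta'}(DB_p)$ is bounded over all $p\in[0,1]$ and all $D=\log N$.

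As $D\to\infty$, the ratio $\phi_\theta(DB_{1/2})/D$ tends to $0$, $1/2$ or $1$ according as $\theta$ is negative, zero or positive. So $\theta$ and $\theta'$ have the same sign. If $0<\theta_1<\theta_2\le\infty$ and $p=e^{-\theta_1D}$, then

$$\phi_{\theta_1}(DB_p)\le\frac{\log2}{\theta_1},\qquad\phi_{\theta_2}(DB_p)\ge D\Big(1-\frac{\theta_1}{\theta_2}\Big).$$

This excludes distinct positive parameters, and reflection excludes distinct negative ones. Thus $\theta'=\theta$.

**Part (c).** Sufficiency is Lemma 2. Conversely, assume (16). Part (a) gives $U=\mathcal H_\gamma$. Put $\theta=1/\gamma-1$. Let $Y=y_I$ be any lottery, where $\mathbb P(I=i)=p_i>0$.

*Upper bound on $\phi(Y)$.* The inequality $\phi\le\phi_\theta$ is trivial for $\gamma=0$, so let $\gamma>0$. Let $b^s$ put mass $1-s$ on one state and spread mass $s$ uniformly over $N$ others. The left inequality in (16), for a single cluster, gives

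$$\phi(\mathcal H_\gamma(b^S))\le\mathcal H_\gamma(b^{\mathbb ES}).$$

We let $N\to\infty$ and choose $S$ as follows, with $\lambda>0$ small enough that $\lambda e^{\theta Y}<1$.

- If $\gamma<1$, then $\mathcal H_\gamma(b^s)=\log N+\theta^{-1}\log s+o(1)$ for fixed $s\in(0,1)$. Take $S=\lambda e^{\theta Y}$.
- If $1<\gamma\le\infty$, then $\mathcal H_\gamma(b^s)=\theta^{-1}\log(1-s)+o(1)$. Take $S=1-\lambda e^{\theta Y}$.
- If $\gamma=1$, then $\mathcal H_1(b^s)=s\log N+\mathcal H_1(s,1-s)$. Take $S=\frac12+Y/\log N$.

In each case the additive constants cancel, and (2) gives $\phi(Y)\le\phi_\theta(Y)$.

*Lower bound on $\phi(Y)$.* Choose positive integers $k_i$, and put $K=\sum_ik_i$ and $q_i=k_i/K$. Split outcome $i$ into $k_i$ observations of probability $p_i/k_i$. Give each of them a posterior that is uniform on $n_i=\lceil e^{D+y_i}\rceil$ states, with all supports disjoint.

Place all $K$ observations in one cluster. The clustered belief has atoms $p_i/(k_in_i)$. By (6), the right inequality in (16) reads

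$$\phi(\log n_I)\ge\phi_{1-\gamma}\big(\log(k_In_I/p_I)\big)-\log K.$$

Letting $D\to\infty$ gives

$$\phi(Y)\ge\phi_{1-\gamma}\big(Y+\log(q_I/p_I)\big).\tag{21}$$

By continuity, this holds for every positive probability vector $q$.

For $\gamma>0$ take $q_i=p_ie^{\theta y_i}/\mathbb Ee^{\theta Y}$. The argument on the right of (21) becomes $(1+\theta)Y-\theta\phi_\theta(Y)$. For $\gamma=\infty$ this is the constant $\phi_\theta(Y)$. For finite $\gamma$ we have $(1-\gamma)(1+\theta)=\theta$, so the right side equals

$$(1+\theta)\phi_\theta(Y)-\theta\phi_\theta(Y)=\phi_\theta(Y).$$

For $\gamma=0$ the right side of (21) is $\log\sum_iq_ie^{y_i}$, whose supremum over $q$ is $\max Y$. In all cases $\phi(Y)\ge\phi_\theta(Y)$. □

### A.5 Proof of Theorem 4

For a function $W$ on beliefs, write $W_z=W(b_z)$ and define the exact backup

$$(\mathcal TW)(b,a)=\ell(b,a)+\phi_\theta\big(U(b_Z)+W_Z\big).$$

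Let $\bar{\mathcal T}W$ be the expression in braces in (18), with the weights (17) computed from $W$.

Fix a cluster $c$. Let $Z'$ be distributed on $c$ proportionally to $p_ze^{\theta W_z}$. Factoring the sum $\sum_{z\in c}p_ze^{\theta W_z}e^{\theta U(b_z)}$ gives

$$\phi_\theta\big(U(b_Z)+W_Z\mid C=c\big)=\phi_\theta(W_Z\mid C=c)+\phi_\theta\big(U(b_{Z'})\big).$$

For $\theta=0$ this is linearity of expectation.

The belief $\bar b_c^{\,\xi}$ is the mean of $b_{Z'}$. By hypothesis, $U(\bar b_c^{\,\xi})-\phi_\theta(U(b_{Z'}))$ lies in $[-\eta^-,\eta^+]$. Applying (2) and (4) over the clusters, we obtain

$$-\eta^-\le\bar{\mathcal T}W-\mathcal TW\le\eta^+\quad\text{for every }W.\tag{22}$$

The exact backup is monotone and commutes with adding constants. Let $V_k^*$ and $V_k^{\bar\pi}$ be the optimal cost-to-go and the cost-to-go of $\bar\pi$. Both vanish at $k=L$, and

$$V^*_k=\min_a\mathcal TV^*_{k+1},\qquad V_k^{\bar\pi}(b)=(\mathcal TV^{\bar\pi}_{k+1})(b,\bar\pi_k(b)).$$

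Backward induction with (22) gives

$$\bar V_k\le\min_a\mathcal T\bar V_{k+1}+\eta^+\le V_k^*+(L-k)\eta^+$$

and

$$V_k^{\bar\pi}(b)\le(\mathcal T\bar V_{k+1})(b,\bar\pi_k(b))+(L-k-1)\eta^-\le\bar V_k(b)+(L-k)\eta^-.$$

At $k=0$ these inequalities and $V^*\le V^{\bar\pi}$ prove (19).

Finally, $\phi_\theta(\omega Y)=\omega\phi_{\theta\omega}(Y)$. For $U=\omega\mathcal H_\gamma$, Lemma 2 therefore gives $\eta^-=0$ and $\eta^+=\omega\log K$, which proves (20). □
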